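# On approximating nonpreemptive total flow time and waiting time in subexponential time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard lower bounds for scheduling jobs with release dates are within a constant factor of the optimal total completion time. These guarantees disappear when the cost common to all schedules is subtracted. Indeed, the total flow time of $n$ jobs on one machine without preemption is NP-hard to approximate within $n^{1/2-\delta}$.

We show that, for every fixed $\varepsilon>0$, a schedule and a lower bound within a factor $1+\varepsilon$ of each other can nevertheless be computed in time $2^{O(n^{2/5}\log^5 n)}$ times a polynomial in the input size. The algorithm is deterministic and uses no resource augmentation. It also applies to total waiting time, to any fixed number of identical machines, and to positive integer weights, with $n$ replaced by the total weight. Under the Exponential Time Hypothesis, no constant factor is achievable in time $2^{O(n^{1/3-\delta})}$, even on one machine with unit weights. We also give trade-offs between running time and polynomial performance guarantees.

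*Keywords:* Combinatorial lower bounds; Flow time; Subexponential algorithms; Scheduling

## 1. Introduction

Every lower bound used in a branch-and-bound code trades strength against computing time. Uma, Wein and Williamson [24] examined this trade-off for $1|r_j|\sum w_jC_j$ and its parallel machine versions. They proved that a job-splitting bound of Belouadah, Posner and Potts [7] equals a linear-programming (LP) bound of Dyer and Wolsey [10]. By [12], it is therefore a 1.6853-relaxation. Here a *$\rho$-relaxation* is a lower bound that is always at least $1/\rho$ times the optimum.

A guarantee of this kind counts a term that no schedule can influence, since every schedule pays $\sum_j w_j(r_j+p_j)$. Adding a large constant to all release dates makes even this trivial bound nearly optimal, yet the search is as hard as before. A more demanding test asks what share of the distance from the trivial bound to the optimum a lower bound covers. In this paper we ask how much time is needed to cover almost all of it.

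We are given $n$ jobs. Job $j$ has an integer release date $r_j\ge0$, an integer processing time $p_j\ge1$ and an integer weight $w_j\ge1$. We write $W=\sum_jw_j$, so $W=n$ for unit weights. A schedule processes job $j$ without interruption from a start time $S_j\ge r_j$ until $C_j=S_j+p_j$. Its *waiting time* and *flow time* are

$$D=\sum_j w_j(S_j-r_j),\qquad F=\sum_j w_j(C_j-r_j),$$

with optimal values $D^*$ and $F^*$. Thus $D$ is the excess of $\sum w_jC_j$ over the trivial bound. Both $F$ and $\sum w_jC_j$ exceed $D$ by a nonnegative constant, so a performance guarantee for $D$ holds for them too.

### 1.1. Discussion of previous related work

The objective $\sum w_jC_j$ has a polynomial time approximation scheme [2]. So does weighted flow time on one machine when preemption is allowed [4].

Without preemption, flow time behaves very differently. For one machine and unit weights, Kellerer, Tautenhahn and Woeginger [19] gave an $O(\sqrt n)$-approximation algorithm and showed that $n^{1/2-\delta}$ is NP-hard to achieve. For $m$ identical machines, Leonardi and Raz [20] obtained the guarantee $O(\sqrt{n/m}\log(n/m))$.

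Later work obtained constant guarantees by changing the rules. Bansal et al. [5] use a faster machine. Im, Li, Moseley and Torng [17] use speed $1+\varepsilon$ and quasi-polynomial time. Gupta, Kumar and Li [14] reject some jobs.

The known exact algorithms take exponential time. The classical bound for $1|r_j|\sum w_jC_j$ recorded in [13] is $2^n$ times a pseudo-polynomial factor; see also the survey [23]. We know of no earlier algorithm that runs in time $2^{o(n)}$ and has a constant guarantee for the unmodified flow time problem.

### 1.2. Discussion of results

Our main result, Theorem 3.1, is an approximation scheme for waiting time whose running time is exponential only in $W^{2/5}$, up to logarithmic factors. The table summarizes our results for one machine and unit weights. An entry $x$ stands for time $2^{n^{x\pm o(1)}}$, up to a polynomial in the input size. The last column assumes the Exponential Time Hypothesis (ETH).

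| Objective | Guarantee | Sufficient | Necessary |
|---|---|---|---|
| $D$ or $F$ | any constant above 1 | $2/5$ | $1/3$ |
| $D$ | $O(n^a)$, $0<a<1$ | $2(1-a)/5$ | $(1-a)/3$ |
| $F$ | $O(n^a)$, $0<a<1/2$ | $2(1-2a)/5$ | $(1-2a)/3$, if $a<1/5$ |

The exponents do not match, and we leave the exact values open. On $m$ identical machines the logarithm of the running time grows by a factor $m$. Under ETH, some restriction on the weights is necessary.

The scheme rests on a variant of job splitting. We merge jobs of similar length into pools and split each pool into equal pieces. Rounding lengths upward would waste machine time, which is very costly on a fully loaded machine. We instead preserve the total length and rearrange the pieces so that the errors cancel.

Several ingredients are borrowed. The use of aligned time windows with a dynamic program over job types resembles [17]. The rearrangement uses pipage rounding [3] with a concave potential, as in [15]. The trade-off for $F$ also uses linear grouping [11] and an insertion step adapted from [19]. Our hardness proof enforces a packing with very short jobs, as in [19], and keeps its numbers small by Behrend's convexity device [6], as in [1].

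Section 2 defines the relaxation. Section 3.1 treats one machine, and Section 3.2 treats parallel machines.

## 2. Background

Until Section 3.2 there is one machine. We number the jobs so that $r_1\le\dots\le r_n$ and put $h=\lceil\log_2n\rceil+1$. Running times omit a factor polynomial in the input size.

### 2.1. Normalizing an instance

Fix $\varepsilon$ with $1/\varepsilon$ a positive integer. If all jobs can start at their release dates, we are done. Otherwise $1\le D^*\le F^*\le W\sum_jp_j$.

Replace each weight by the smallest weight in the same interval $[(1+\varepsilon)^i,(1+\varepsilon)^{i+1})$. This changes the cost of any schedule by a factor of at most $1+\varepsilon$, and leaves $O(\varepsilon^{-1}\log 2W)$ distinct weights.

Next, try every power of two $\Delta_0\le2W\sum_jp_j$ and keep the best schedule found. Only the guess with $D^*\le\Delta_0<2D^*$ needs analysis. Round all release dates and processing times up to multiples of $\tau=\varepsilon\Delta_0/(nW)$. In the optimal order, this postpones each start by at most $n\tau$. Conversely, a schedule for the rounded data is feasible for the true data, and its cost grows by at most $\tau W$.

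With $\tau$ as the time unit we obtain a *normalized* instance. It has integer data and

$$D^*\le\Delta:=3nW/\varepsilon .$$

Since $\tau\Delta=3\Delta_0$, an additive error $O(\gamma\Delta)$ on this instance, with $\gamma\ge\varepsilon$, gives the guarantee $1+O(\gamma)$ on the original one. Guessing $F^*$ instead gives the same conclusions for flow time, with $F^*\le\Delta$.

**Lemma 2.1.** *Suppose jobs of lengths $x_1,\dots,x_k$ run in this order with start times $S_1,\dots,S_k$. Let $x'_1,\dots,x'_k$ be new lengths with $|\sum_{i\le s}(x'_i-x_i)|\le\lambda$ for every $s$. Then the new lengths can run in the same order with start times $S'_s\in[S_s,S_s+2\lambda]$.*

**Proof.** Take $S'_s=S_s+\lambda+\sum_{i<s}(x'_i-x_i)$. □

### 2.2. The pooled relaxation

A *pool* is a set $A$ of jobs of equal weight. Its *spread* is

$$\sigma(A)=|A|\Big(\max_{j\in A}p_j-\min_{j\in A}p_j\Big).$$

We split the pool into $|A|$ *pieces*. Each piece has the common weight, and its length is the mean processing time of the pool, rounded up to an integer.

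A *$(\Gamma,\Lambda,Q)$-plan* consists of a partition of the jobs into pools and a sequence of steps. Each step either *admits* a job or *runs* a piece. A pool is *open* from its first admission until its last piece is run. We require the following.

1. The jobs are admitted in the order $1,\dots,n$. Each piece is run once, after all jobs of its pool have been admitted.
2. Each piece starts at an integer time in $[r_i,r_i+Q]$, where $i$ is the last job admitted so far. It starts no earlier than the completion of the preceding piece.
3. At every step at most $\Gamma$ pools are open, and their squared spreads sum to at most $\Lambda^2$. For a pool still being filled, the spread refers to the jobs admitted so far.

The *cost* of a plan is the weighted sum of the start times of its pieces, minus $\sum_jw_jr_j$.

### 2.3. Results that we quote

**(F1)** For $y\in\mathbb R^N$, let $\Pi(y)$ be the convex hull of the permutations of $y$. Let $\mathrm{top}_k(y)$ be the sum of its $k$ largest entries. Then $x\in\Pi(y)$ if and only if $\mathrm{top}_k(x)\le\mathrm{top}_k(y)$ for all $k$, with equality for $k=N$ [22]. It is standard that every edge of $\Pi(y)$ is parallel to a difference $e_s-e_t$ of unit vectors.

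**(F2)** If the $X_i$ are independent, have mean zero and satisfy $|X_i|\le\sigma_i$, then $\Pr[|\sum X_i|>u]\le2\exp(-u^2/(2\sum\sigma_i^2))$ [16].

**(F3)** Every permutation of $\{0,\dots,b-1\}^d$ is a product of $2d-1$ permutations, each of which changes only one coordinate. The factors can be found in polynomial time by bipartite edge coloring. This is the rearrangeability of Clos–Beneš networks [8].

**(F4)** ETH states that, for some $c>0$, 3-SAT on $v$ variables cannot be solved in time $2^{cv}$. It implies the following for suitable constants $t\ge3$ and $c_0>0$ [9, 18, 21]. Consider formulas with $K$ clauses of three literals, in which each variable occurs at most $t$ times. For no $\delta>0$ can one distinguish, in time $2^{O(K^{1-\delta})}$, satisfiable formulas from those in which every assignment violates at least $c_0K$ clauses. We call the latter formulas *far from satisfiable*.

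## 3. Analytical evaluation of the cost of strong lower bounds

### 3.1. One machine

**Theorem 3.1.** *Let $\gamma>0$ and $\varepsilon=1/\lceil1/\gamma\rceil$. For one machine and positive integer weights of total $W$, a schedule with $D\le(1+\gamma)D^*$ can be found deterministically in time*

$$2^{O\left(\varepsilon^{-1}(1+W/\gamma)^{2/5}\log^5(2W/\varepsilon)\right)}.$$

We show in turn that a cheapest plan can be computed, that a plan yields a schedule, and that a cheap plan exists.

**Lemma 3.2.** *A cheapest $(\Gamma,\Lambda,Q)$-plan, if there is one, can be found in time $(n(\Lambda+2)(Q+2))^{O(\Gamma)}$.*

**Proof.** A state holds the number of admitted jobs, the completion time of the last piece, and a record for each open pool. The record lists the pool's weight, size, least length, greatest length and total length, and the number of its pieces already run.

Given the other entries, the total length has at most $\Lambda+1$ possible values, because the spread is at most $\Lambda$. Each other entry has at most $n+1$ values. The last piece has at most $n(Q+1)$ possible start times and $n(\Lambda+1)$ possible lengths. So the number of states is within the stated bound.

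The state determines which steps are legal and what they cost. A cheapest plan is therefore a shortest path in an acyclic graph on the states. □

**Lemma 3.3.** *From a $(\Gamma,\Lambda,Q)$-plan of cost $Z$, a schedule with $D\le Z+4h\Lambda W$ can be found in time $n^{O(\Gamma)}$.*

**Proof.** Shorten every piece to the exact mean of its pool. List the jobs of each pool in a fixed order, and assign them to its pieces by a uniformly random cyclic shift. Do this independently for the different pools. Conditions 1 and 2 ensure that no job is assigned a start time before its release date.

Consider the change in the total length of the first $s$ pieces. The contribution of pool $A$ has mean zero and absolute value at most $\sigma(A)$. It vanishes unless $A$ is partly run at that point, in which case $A$ is open and completely admitted. By (F2), the change exceeds $2h\Lambda$ in absolute value with probability at most $2e^{-2h^2}<1/n$.

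Hence some choice of shifts keeps all $n$ changes within $2h\Lambda$. A dynamic program along the sequence finds such a choice, since it need only remember the shifts of the open pools. Now apply Lemma 2.1. □

The next lemma is the source of the exponent $2/5$. We cannot simply replace each job of an optimal schedule by the mean of its pool. The schedule might run the longer jobs of every pool first, and then the errors would add up. We must also permute the means.

**Lemma 3.4.** *Let $2\le N\le n$ and $x_1,\dots,x_N\in[\ell,2\ell]$. Partition these numbers into groups that are consecutive in sorted order, each of spread at most $J$. Let $y$ be obtained by replacing each number by the mean of its group. Then some permutation $z$ of $y$ satisfies*

$$\Big|\sum_{i\le s}(z_i-x_i)\Big|\le h\sqrt{2J\ell+2J^2}+J\qquad(s=1,\dots,N).$$

**Proof.** The $k$ largest entries consist of whole groups and at most one partial group. Thus $\mathrm{top}_k(x)\le\mathrm{top}_k(y)+J$.

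Form $y'$ from $y$ by adding $J$ to a largest entry and subtracting $J$ from a smallest entry in a different position. For $1\le k<N$ we have $\mathrm{top}_k(y')=\mathrm{top}_k(y)+J$, and the total is unchanged. By (F1), $x\in\Pi(y')$. Averaging does not increase the Euclidean norm, so

$$\|y'\|^2-\|x\|^2\le\|y'\|^2-\|y\|^2\le2J\ell+2J^2.\tag{1}$$

For each $i=0,\dots,h-1$, cut $\{1,\dots,N\}$ into consecutive intervals of length $2^i$, the last possibly shorter. Summing over the intervals $I$ of all $h$ levels, define

$$q(v)=\sum_I\Big(\sum_{s\in I}v_s\Big)^2,\qquad \Phi(v)=q(v-x)-h\|v\|^2 .$$

Each level contributes at most 2 to $q(e_s-e_t)$. So $q(e_s-e_t)\le h\|e_s-e_t\|^2$, and $\Phi$ is concave on every line parallel to an edge of $\Pi(y')$.

Start at $x$. While the current point is not a vertex, consider the smallest face containing it and the line through the point parallel to an edge of that face. The line meets the face in a segment. By concavity, $\Phi$ is no larger at one end of the segment than at the current point. Move to that end, which lies in a face of smaller dimension.

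We reach a permutation $z'$ of $y'$ with $\Phi(z')\le\Phi(x)$. By (1),

$$q(z'-x)\le h(2J\ell+2J^2).$$

Every prefix is a disjoint union of at most $h$ of the intervals. By Cauchy–Schwarz, every prefix sum of $z'-x$ is at most $h\sqrt{2J\ell+2J^2}$ in absolute value. Undoing the two changes of size $J$ turns $z'$ into a permutation $z$ of $y$, and alters each prefix sum by at most $J$. □

For a normalized instance, let $R$ be $3(\log_2\Delta+2)^2$ times the number of distinct weights. Then $R=O(\varepsilon^{-1}\log^3(2W/\varepsilon))$.

**Lemma 3.5.** *Let $g\ge1$ be an integer and $\Theta=4\Delta/g^{5/2}$. Every normalized instance has a $(2gR,\ 3\Theta,\ \Delta+12h\Theta+n)$-plan of cost at most $D^*+(12h\Theta+n)W$.*

**Proof.** Take an optimal schedule with integer start times $S_j$. We call the positions in its sequence *slots*.

*Batches.* For job $j$, let $s=\lfloor\log_2\max\{1,S_j-r_j\}\rfloor$ and $a=2^s\lceil r_j/2^s\rceil$. Then $s\le\log_2\Delta$ and

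$$a-2^s<r_j\le a\le S_j<a+2^{s+1}.\tag{2}$$

Classify the lengths $p_j\le\Delta$ by $\lfloor\log_2p_j\rfloor$, and put all greater lengths in one further class. A *batch* consists of the jobs with the same $s$, $a$, weight and length class. It is *alive* during $(a-2^s,a+2^{s+1})$. For each $s$, at most three values of $a$ are alive at once. So at most $R$ batches are alive at any time.

By (2), all jobs of a batch are released before any of them starts. Each therefore waits while its predecessors in the batch are processed. In particular, a batch with lengths greater than $\Delta$ has only one job.

Call a batch *large* if it has more than $g$ jobs. A large batch with $N$ jobs, weight $w$ and lengths in $[\ell,2\ell)$ contributes at least $w\ell N(N-1)/2$ to $D^*$. Hence

$$\sum_{\text{large batches}}w\ell N^2\le4\Delta .\tag{3}$$

Give such a batch $B$ the value $\theta_B=\ell N/g^{3/2}$. Since $N>g$, inequality (3) shows that at every time

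$$\sum_{B\text{ large and alive}}\theta_B\le\Theta.\tag{4}$$

*Pools.* Each job outside the large batches forms its own pool. Sort each large batch by length. Cut it after every $\lceil N/g\rceil$ jobs, and also at the lengths $\ell(1+i/g)$ for $0<i<g$.

This gives at most $2g$ pools, each of spread at most $J=2N\ell/g^2=2\theta_B/\sqrt g$. Their squared spreads sum to at most $8\theta_B^2$. Also $J\le2\theta_B$ and $2J\ell\le4\theta_B^2$. By Lemma 3.4, we can assign the pool means to the slots of $B$ so that every prefix sum changes by at most $6h\theta_B$.

*Start times.* The total length of each batch is preserved. So a batch affects a prefix of the whole sequence only if it has slots both inside and outside that prefix. It is then alive when the last slot of the prefix starts. By (4), every prefix sum changes by at most $6h\Theta$.

Lemma 2.1 gives feasible start times $S'_k$ for the slots $k=1,\dots,n$, with delays between 0 and $12h\Theta$. Round the means up and start slot $k$ at $\lceil S'_k\rceil+k-1$. This is feasible and adds a delay of at most $n$. Each slot keeps its weight, so the cost is as claimed.

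*Steps.* Order the admissions by the times $r_j$ and the run steps by the original times $S_j$. Merge the two lists, putting admissions first in case of ties. Condition 1 follows from (2).

When the original slot of job $j$ is run, the last admitted job $i$ satisfies $r_j\le r_i\le S_j\le r_j+\Delta$. This gives condition 2.

Finally, a pool is open only at steps whose time lies in the interval in which its batch is alive. So at most $2gR$ pools are open, and their squared spreads sum to at most $8\Theta^2$ by (4). This gives condition 3. □

**Proof of Theorem 3.1.** Normalize the instance and take $g=\lceil(hW/\gamma)^{2/5}\rceil$. Compute a cheapest plan with the parameters of Lemma 3.5, and convert it by Lemma 3.3. The resulting schedule has

$$D\le D^*+(24h\Theta+n)W\le D^*+96\gamma\Delta+\varepsilon\Delta .$$

This gives the guarantee $1+O(\gamma)$, and we divide $\gamma$ by a constant beforehand. The parameters $\Lambda$ and $Q$ are polynomial in $W/\varepsilon$. So the logarithm of the running time is $O(gR\log(2W/\varepsilon))$, as required. □

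Dividing the waiting time of this schedule by $1+\gamma$ gives a lower bound on $D^*$.

**Corollary 3.6.** *For fixed $\varepsilon>0$, one can compute in time $2^{O(W^{2/5}\log^5 2W)}$ a lower bound for $1|r_j|\sum w_jC_j$ that covers a $1-\varepsilon$ fraction of the distance from $\sum_jw_j(r_j+p_j)$ to the optimum.*

For flow time, a weaker guarantee buys a larger saving than Theorem 3.1 provides. With unit weights, the next bound becomes quasi-polynomial at the threshold $\sqrt n$ of [19].

**Theorem 3.7.** *For one machine and $1\le\alpha\le\sqrt W$, a schedule with $F=O(\alpha)F^*$ can be found deterministically in time $2^{O((W/\alpha^2)^{2/5}\log^6 2W)}$.*

**Proof.** Normalize for flow time with $\varepsilon=1$. Then $D^*\le\Delta$ and $\sum_jw_jp_j\le\Delta$. Put $\nu=\lceil\sqrt W\rceil$.

We first show that an omitted job $j$ can be inserted into any schedule while increasing the flow time by at most

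$$\pi_j=w_j(\Delta+2\nu p_j).$$

Begin at the first time, at or after $r_j$, that is not interior to a job. From there mark $\nu$ consecutive intervals, each ending as soon as it contains $p_j$ units of idle time. One of them contains jobs of total weight at most $W/\nu\le\nu$. Insert $j$ at its beginning and push those jobs to the right within the interval, each by at most $p_j$. Job $j$ finishes by $r_j+\Delta+\nu p_j$, which proves the claim.

We now give plans two further options. A job may be *omitted* when it is admitted. It then costs $\pi_j$, and its term $w_jr_j$ is not subtracted. A pool may be *padded*. Its pieces then have the length of its longest job, and its spread counts as zero.

Lemma 3.2 still holds, since the record of a padded pool needs no total length. In Lemma 3.3, we leave padded pieces at their full length and put one job in each. We then insert the omitted jobs one at a time.

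To exhibit a cheap plan, put

$$g=\big\lceil(hRW/\alpha^2)^{2/5}\big\rceil,\qquad \Theta=\frac{\alpha\Delta}{hW},$$

and form the batches as in Lemma 3.5. Call a large batch *heavy* if $\theta_B>\Theta/R$. Treat all other batches as before. They satisfy (4), which is the only property of $\Theta$ that the construction needs.

Sort each heavy batch by decreasing length and cut it into groups of $\lceil N/g\rceil$ jobs, the last possibly smaller. Omit the first group. Make every other group a padded pool, and put its pieces in slots of the preceding group, where they fit.

This does not increase the cost of the batch, apart from the penalties. Indeed, that cost is a sum of terms $w(S-a)$ over slots and $w(a-r_j)$ over jobs. All these terms are nonnegative by (2), and we have only deleted some of them.

By (3), the omitted jobs satisfy

$$\sum w_j\le\sum_{B\text{ heavy}}\frac{2wN}{g}\cdot\frac{R\theta_B}{\Theta}\le\frac{8R\Delta}{g^{5/2}\Theta}\le8\alpha,
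\qquad
\sum w_jp_j\le\sum_{B\text{ heavy}}\frac{4w\ell N}{g}\le\frac{16\Delta}{g^2}.$$

Since $g^2\ge\sqrt W/\alpha$, the penalties total $O(\alpha\Delta)$. The remaining loss, $(24h\Theta+n)W$, is also $O(\alpha\Delta)$. The logarithm of the running time is $O(gR\log2W)$. □

We now turn to the limits on any fast lower bound. The instances below have polynomially bounded data, so the result also covers the time-indexed LP bounds of [10].

**Theorem 3.8.** *Assume ETH, and fix $a\ge0$ and a sufficiently small $\delta>0$. Consider one machine, unit weights and polynomially bounded integer data.*

1. *If $a<1/5$, no algorithm with running time $2^{O(n^{(1-2a)/3-\delta})}$ estimates $F^*$ within a factor $O(n^a)$.*
2. *If $a<1$, no algorithm with running time $2^{O(n^{(1-a)/3-\delta})}$ estimates $D^*$ within a factor $O(n^a)$.*

The proof needs a hard packing problem whose numbers are only slightly larger than the number of items, so we construct one first. A set of items *fills* a bin if its total size equals the size of the bin.

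**Lemma 3.9.** *Fix an integer $d\ge1$. From a formula as in (F4), one can construct in polynomial time $O(K)$ items and $\Theta(K)$ bins with the following properties.*

- *All sizes are positive integers, and the items and the bins have the same total size.*
- *The item sizes lie in $[U,2U]$, where $K\le U=O(K^{1+11/d})$.*
- *If the formula is satisfiable, disjoint sets of items fill all bins.*
- *If it is far from satisfiable, disjoint sets of items always leave at least $cK$ bins unfilled, where $c=c_0/t$.*

**Proof.** Let $b$ be the least integer with $b^d\ge3K$. We may assume that $K$ is large. Give the variables distinct addresses in $\{0,\dots,b-1\}^d$, and do the same for the clauses.

The occurrences form a bipartite multigraph of maximum degree at most $t$. Split it into $t$ matchings, and extend each matching to a permutation of the addresses. By (F3), every occurrence gets a route $z_0,\dots,z_{2d-1}$ from its variable to its clause. Consecutive addresses differ in at most one coordinate. Routes of the same matching have different addresses at every step.

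*Types.* A *type* is a point of $\{0,\dots,b-1\}^{d+1}$, consisting of an address and one of a constant number of tags. Each literal has a type, given by the address of its variable and a tag for its sign.

Each occurrence has types $\tau_0,\dots,\tau_{2d-1}$. The type $\tau_0$ is that of its literal. For $i\ge1$, the type $\tau_i$ has address $z_i$ and a tag that names the matching and $i$. We supply $t$ *tokens* of each literal type and one token of every other type just defined.

*Bins.* Each bin has a multiplicity $\mu$ and at most three *options*. It is meant to hold $\mu$ tokens of one option.

- Each variable has a bin with $\mu=t$. Its options are the two literal types.
- Each occurrence has *link* bins $i=1,\dots,2d-1$ with $\mu=1$. The options of link $i$ are $\tau_{i-1}$ and $\tau_i$.
- Each clause has a bin with $\mu=1$. Its options are the last types of its three occurrences.

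*Sizes.* Let $v(\tau)=(\tau,\|\tau\|^2)$. For a bin with first option $\tau^*$, its *kind* consists of $\mu$ and the list of vectors $\mu(v(\tau^*)-v(\tau))$ over its options $\tau$. Two options of a bin differ in at most two coordinates. So there are $O(b^8)$ kinds, which we number consecutively.

For each bin and each of its options, supply one *filler*. The items are the tokens and the fillers. Assign vectors as follows:

$$\begin{aligned}
\text{token of type }\tau:&\quad(0,\ 0,\ v(\tau)),\\
\text{bin of kind }k:&\quad(1,\ k,\ \mu v(\tau^*)),\\
\text{its filler for option }\tau:&\quad(1,\ k,\ \mu(v(\tau^*)-v(\tau))).
\end{aligned}$$

The bin vectors and all sums of at most $t+1$ item vectors lie in a box around the origin with $O(b^{d+11})$ integer points. Mixed-radix notation gives a linear map $f$ to the integers that is injective on this box. On the box, $|f|\le E$ for an integer $E$ with $K\le E=O(b^{d+11})$.

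An item with vector $u$ gets size $(t+4)E+f(u)$. A bin with vector $u$ gets size $(\mu+1)(t+4)E+f(u)$. Take $U=(t+3)E$.

A bin is filled by $\mu$ tokens of any option together with the corresponding filler. Conversely, consider any set that fills it. The sizes force the set to have $\mu+1$ items, so by injectivity their vectors sum to the vector of the bin. The first two coordinates show that the set has exactly one filler, and that this filler has the kind of the bin. Hence the token types $\xi_1,\dots,\xi_\mu$ satisfy $\sum_i v(\xi_i)=\mu v(\tau)$ for some option $\tau$. This gives $\sum_i\|\xi_i-\tau\|^2=0$, so all the tokens have type $\tau$.

Add one last bin to make the total sizes equal. Its size is positive: the variable and link bins can always be filled simultaneously, and the three fillers of a clause bin exceed its size.

*Correctness.* Given a satisfying assignment, put the tokens of each false literal in its variable bin. Select a true occurrence in each clause. Along its route, link $i$ takes $\tau_{i-1}$, which leaves the last token for the clause. Along every other route, link $i$ takes $\tau_i$. The unused items fill the last bin.

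Now consider any partial filling. Declare a literal false if its tokens fill its variable bin, and set the remaining variables arbitrarily. Suppose that a clause bin, all its link bins and the bins of its variables are filled. The clause bin holds the last token of some route. Working backward along that route, link $i$ must hold a token of type $\tau_{i-1}$. So link 1 holds a token of the literal. The variable bin then holds the opposite literal, and the clause is satisfied.

Each bin is involved in this way with at most $t$ clauses. If $c_0K$ clauses are violated, at least $c_0K/t$ bins are unfilled. □

**Proof of Theorem 3.8.** We use jobs of length zero, called *markers*, which cannot run in the interior of another job. To eliminate them afterward, multiply all times by $nW$ and give each marker length 1. An optimal value $Z$ becomes a value between $nWZ$ and $nW(Z+1)$.

Let $T=O(KU)$ be the total size in Lemma 3.9. Take integer parameters $H$ and $M$ with $H\le U$ and $HK/U\to\infty$. Divide $[0,HT]$ into $H$ *rounds* of length $T$. Divide each round into intervals whose lengths are the bin sizes.

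At the start of each round, release one job for each item. At each interval endpoint, release $M$ markers. Finally, release $M$ jobs of length $U$ at the times $HT,HT+U,\dots,HT+(M-1)U$. There are $n=\Theta(HKM)$ jobs.

If the formula is satisfiable, fill the intervals exactly in every round. Only the items wait, each for at most $T$. Thus

$$D^*=O(HK^2U),\qquad F^*=O(HK^2U+MU).\tag{5}$$

Suppose instead that the formula is far from satisfiable. Take an optimal schedule with integer start times. Let $I$ be its idle time in $[0,HT]$, and let $X$ be the number of endpoints that lie in the interior of a job. All but at most $2X+I$ intervals are filled exactly by items.

When a round begins, the unfinished work from earlier rounds is at most $I$. So at most $I/U$ of its intervals are filled with the help of older items. By Lemma 3.9,

$$H(cK-I/U)\le2X+I .$$

Since $H\le U$, either $X\ge cHK/4$ or $I\ge cHK/4$.

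In the first case, $MX$ markers wait for at least one time unit. In the second case, the released but unfinished work is at least $I$ throughout $[HT,HT+MU)$. So at least $I/(2U)-1$ jobs are waiting at all those times. Since $HK/U\to\infty$, both cases give

$$F^*\ge D^*=\Omega(HKM).\tag{6}$$

The ratio of (6) to (5) is $\Omega(M/(KU))$ for $D^*$, and $\Omega(\min\{M/(KU),\,HK/U\})$ for $F^*$.

Choose $d\ge22/\delta$, so that $U=O(Kn^{\delta/2})$. We choose $H$ and $M$ so that $K=\Theta(n^\kappa)$, with the following values.

- For statement 1, take $\kappa=(1-2a)/3-\delta$ and $H=\Theta(n^{a+\delta})$.
- For statement 2, take $\kappa=(1-a)/3-\delta$ and $H=\Theta(n^\delta)$.

In both cases $M/K^2=\Theta(n^{a+2\delta})$ and $HK/U\to\infty$. The restrictions on $a$ give $H\le K\le U$ when $\delta$ is small and $K$ is large. The relevant ratio is then $\Omega(n^{a+\delta/2})$.

An $O(n^a)$-estimate computed in time $2^{O(n^{\kappa-\delta})}$ would therefore contradict (F4). Replacing $\delta$ by $\delta/2$ completes the proof. □

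**Remark.** The dependence on the weights in Theorem 3.1 cannot be removed. Take a single round, give each item weight $K$, and let $L=2K^2T$. Release one job of length $L$ and weight 1 at time $T$. Release one marker of weight $KL$ at each interval endpoint, and at each time $T+L+iL/2$ for $0\le i\le2K$. This instance has $\Theta(K)$ jobs.

A satisfiable formula gives $F^*=O(L)$. For a formula that is far from satisfiable, a marker waits, or an item finishes after $T+L$, or the long job starts no earlier than the last marker. Each event costs at least $KL$. So under ETH, general polynomially bounded weights admit no constant guarantee in time $2^{O(n^{1-\delta})}$.

### 3.2. Parallel identical machines

**Theorem 3.10.** *Theorems 3.1 and 3.7 and Corollary 3.6 hold on $m$ identical machines, with the logarithm of the running time multiplied by $m$. Statement 2 of Theorem 3.8 holds for every fixed $m$.*

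**Proof.** All jobs can start at their release dates exactly when no more than $m$ of the intervals $[r_j,r_j+p_j)$ share a point. The rest of the normalization is unchanged.

In a plan, assign every pool to one machine. Impose condition 3, and the requirement that a piece follow the preceding piece, on each machine separately. The state in Lemma 3.2 now holds $m$ completion times and at most $m\Gamma$ records.

In Lemma 3.5, require the jobs of a batch to share a machine in the optimal schedule. Inequality (3) still holds, and at most $R$ batches are alive on each machine. Lemmas 2.1, 3.3 and 3.4 apply machine by machine, with the same bound on the delay of each job. In Theorem 3.7, insert all omitted jobs on the first machine. This proves the first assertion.

For the second, take the instance in the proof of Theorem 3.8. Let $L$ be a polynomially bounded integer that exceeds all its release dates and the lower bound in (6). Postpone all release dates by $L$, and release $m-1$ jobs of length $3L$ at time 0. The bound on $D^*$ in (5) remains valid.

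In a schedule with $D<L$, the new jobs occupy $m-1$ different machines throughout $[L,3L]$. Every original job starts in $[L,3L)$, so all of them share the remaining machine. Hence (6) also remains valid. □

## References

[1] A. Abboud, K. Bringmann, D. Hermelin, D. Shabtay, SETH-based lower bounds for Subset Sum and Bicriteria Path, SODA 2019.

[2] F. Afrati et al., Approximation schemes for minimizing average weighted completion time with release dates, FOCS 1999.

[3] A. Ageev, M. Sviridenko, Pipage rounding: a new method of constructing algorithms with proven performance guarantee, J. Comb. Optim. 8 (2004).

[4] A. Armbruster, L. Rohwedder, A. Wiese, A PTAS for minimizing weighted flow time on a single machine, arXiv:2208.03127.

[5] N. Bansal, H.-L. Chan, R. Khandekar, K. Pruhs, B. Schieber, C. Stein, Non-preemptive min-sum scheduling with resource augmentation, FOCS 2007.

[6] F.A. Behrend, On sets of integers which contain no three terms in arithmetical progression, Proc. Natl. Acad. Sci. USA 32 (1946).

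[7] H. Belouadah, M.E. Posner, C.N. Potts, Scheduling with release dates on a single machine to minimize total weighted completion time, Discrete Appl. Math. 36 (1992).

[8] V.E. Beneš, Mathematical Theory of Connecting Networks and Telephone Traffic, Academic Press, 1965.

[9] I. Dinur, The PCP theorem by gap amplification, J. ACM 54 (2007).

[10] M.E. Dyer, L.A. Wolsey, Formulating the single machine sequencing problem with release dates as a mixed integer program, Discrete Appl. Math. 26 (1990).

[11] W. Fernandez de la Vega, G.S. Lueker, Bin packing can be solved within $1+\varepsilon$ in linear time, Combinatorica 1 (1981).

[12] M.X. Goemans, M. Queyranne, A.S. Schulz, M. Skutella, Y. Wang, Single machine scheduling with release dates, SIAM J. Discrete Math. 15 (2002).

[13] C. Grange, M. Poss, E. Bourreau, V. T'kindt, O. Ploton, Moderate exponential-time quantum dynamic programming across the subsets for scheduling problems, arXiv:2408.05741.

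[14] A. Gupta, A. Kumar, J. Li, Non-preemptive flow-time minimization via rejections, arXiv:1805.09602.

[15] N.J.A. Harvey, N. Olver, Pipage rounding, pessimistic estimators and matrix concentration, SODA 2014.

[16] W. Hoeffding, Probability inequalities for sums of bounded random variables, J. Amer. Statist. Assoc. 58 (1963).

[17] S. Im, S. Li, B. Moseley, E. Torng, A dynamic programming framework for non-preemptive scheduling problems on multiple machines, SODA 2015.

[18] R. Impagliazzo, R. Paturi, F. Zane, Which problems have strongly exponential complexity?, J. Comput. System Sci. 63 (2001).

[19] H. Kellerer, T. Tautenhahn, G.J. Woeginger, Approximability and nonapproximability results for minimizing total flow time on a single machine, SIAM J. Comput. 28 (1999).

[20] S. Leonardi, D. Raz, Approximating total flow time on parallel machines, J. Comput. System Sci. 73 (2007).

[21] C.H. Papadimitriou, M. Yannakakis, Optimization, approximation, and complexity classes, J. Comput. System Sci. 43 (1991).

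[22] R. Rado, An inequality, J. London Math. Soc. 27 (1952).

[23] V. T'kindt, F. Della Croce, M. Liedloff, Moderate exponential-time algorithms for scheduling problems, 4OR 20 (2022).

[24] R.N. Uma, J. Wein, D.P. Williamson, On the relationship between combinatorial and LP-based lower bounds for NP-hard scheduling problems, Theoret. Comput. Sci. 361 (2006).
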